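# The Price of Independent Training in Test-Time Collaborative Classification over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number of agents hold different views of the same $N$ labeled examples, each view taking one of $M$ values. They train without communicating and then exchange $B$ bits to classify a new example. We study how much accuracy this loses relative to joint training as $M\to\infty$.

First, for every distribution, $O(M)$ examples and $O(\log M)$ bits suffice to approach the best jointly trained sum of bounded local scores under any convex Lipschitz loss. The constant in the bit count is exponential in a polynomial of the number of agents and the inverse accuracy.

Second, when the views are independent encodings of finitely many latent states with a fixed law and $N\gg M$, we find the exact limiting minimax error in four ranges of $B$. These are separated, up to logarithms, by $\log M$, $\sqrt M$, and $M$. The third range requires $N\ge M^{1+\alpha}$ for some $\alpha>0$ and, for more than two agents, $BN^2\ll M^3$.

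Third, when only the rule that fuses the latent states is fixed, we give the exact limiting minimax excess error for $N\gg M$ and $\log M\ll B\ll\sqrt M$. For deterministic rules it is $0$ if the rule is a weighted vote and $1/2$ otherwise. All lower bounds cover arbitrary interactive protocols.

## I. Introduction

Agents that observe different aspects of one object can cooperate while they learn or while they predict. Joint training adapts each local model to the others, at the cost of communication over the training set. Hu, Kayaalp, and Sayed [1] study the alternative, in which agents train separately and average their scores over a network at test time. They bound the error of this rule, and their experiments show a gap to a jointly trained sum of local scores.

The gap has a simple source. A locally trained model learns how its own view relates to the label, but not how that view relates to the other views. An analysis of averaging cannot tell whether the resulting loss is due to averaging or to independent training itself. To separate the two, one must consider all test-time protocols.

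### A. Our work

We use the aligned training sets of [1, Sec. III-E], with $M$ possible values per view, and ask three questions.

- (i) *Can test-time communication recover the accuracy of jointly trained score fusion?*
- (ii) *What is the smallest error attainable with a given number of bits?*
- (iii) *For which ways of combining the views is independent training harmless?*

Our answers concern a fixed number of agents and growing $M$.

(i) Jointly trained score fusion can be matched to any fixed accuracy, for every distribution, with $O(M)$ examples and $O(\log M)$ bits (Theorem 1). The agents exchange indices of training examples instead of scores. The implied constant is very large.

(ii) For a fixed finite latent task, the minimax error has four plateaus, whose heights are computed by refining partitions of the latent states (Theorem 2). The third plateau is established for a restricted range of sample sizes.

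(iii) For a fixed finite fusion rule, $N\gg M$, and $\log M\ll B\ll\sqrt M$, the worst-case price of independent training is the value of a finite-dimensional optimization problem (Theorem 3). Among deterministic rules, weighted votes have price zero. For every other rule, the worst-case error is asymptotically that of a coin toss, however large the training set.

### B. Related Literature

*1) Learning from distributed features:* Social machine learning [2] and the framework of [1] aggregate locally trained scores. The protocols of [3]–[5] compete with predictors that use all features, but they communicate during training. For example, the sketch size in [5] grows linearly with the number of features, which is $KM$ for one-hot encodings of $K$ views. Optimal communication is known for two parties estimating a correlation [6] or a density at a point [7]. Here the unknowns are entire encoders, and we seek the limiting error itself rather than a rate.

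*2) Agreement and calibration:* The proof of Theorem 1 combines known ideas: Aaronson's sampling tree for simulating Bayesian agreement [8], multicalibration by squared-loss boosting [9], [10], and omniprediction [11]. The added observation is that aligned training sets supply the required conditional samples, at the cost of one index each. Feigenbaum *et al.* [12] showed that a market of Bayesian traders with a known common prior computes a Boolean function for all priors exactly when it is a weighted threshold function. That result concerns one mechanism. Theorem 3 finds the same boundary for all protocols below $\sqrt M$ bits when the encoders must be learned.

*3) Communication lower bounds:* The closest work in method is the dichotomy of Fei, Minzer, and Wang for streaming constraint satisfaction [13], [14]. Like them, we combine a decomposition into pseudorandom rectangles, following [15], with global hypercontractivity [16]. Their players hold different constraints. Our agents each hold one coordinate of *every* example, and our $\sqrt M$ bound is uniform in the number of examples. Our third lower bound uses a low-degree likelihood calculation [17]. The protocols for Theorem 2 draw on testing of probabilistic bisimulation [18] and on collision tests for random walks [19].

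**Notation:** We write $[M]=\{1,\dots,M\}$, and $a\ll b$ means $a/b\to0$ as $M\to\infty$. Logarithms are natural unless marked. The letter $C$ denotes constants that may depend on the fixed model and accuracy parameters, but not on $M$, $N$, or the bit budgets. For a function on a product probability space, $f^{=d}$ and $f^{\le d}$ are its Efron–Stein parts of degree $d$ and of degree at most $d$ [20, Ch. 8].

## II. Problem Formulation

There are $K\ge2$ agents. An example consists of views $h=(h_1,\dots,h_K)\in[M]^K$ and a label $\gamma\in\{\pm1\}$, with unknown law $Q$. We put $y=\mathsf 1[\gamma=+1]$. The class prior is arbitrary.

### A. The Training Phase

There are $N$ i.i.d. training examples. Agent $k$ holds $\mathcal D_k=\{(h_{k,n},\gamma_n)\}_{n=1}^N$, so indices and labels are common to all agents. Independent training means that nothing is communicated in this phase. For the lower bounds we allow $T\ge0$ training bits. All our protocols have $T=0$.

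### B. The Prediction Phase

A fresh example, with index $0$, is drawn from $Q$. Agent $k$ sees $h_{k,0}$, and the agents exchange at most $B\ge1$ further bits.

In both phases, bits are broadcast one at a time. The *public information* consists of the earlier bits, the training labels, and unlimited shared randomness. It determines who speaks next, and at the end it determines the prediction. Each bit is an arbitrary function of the public information and the speaker's data. The error probability $P_e$ is averaged over the data and the shared randomness.

On a strongly connected graph, a broadcast bit costs $K-1$ transmissions. Our protocols therefore run on any such graph, and our lower bounds hold for every topology.

Theorem 1 needs no assumption on $Q$. The other results use fixed finite state sets $\mathcal Z_k$, with product $\mathcal Z$, and unknown encoders $g_k:[M]\to\mathcal Z_k$. We write $z_k=g_k(h_k)$ and $z=g(h)$.

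**Assumption 1 (Fixed latent task).** A law $\mu$ of $(z,\gamma)$ is given, whose marginals $\mu_k$ on $\mathcal Z_k$ have full support. For some encoders and some laws $e_k(\cdot|s)$ on $g_k^{-1}(s)$,
$$Q(h,\gamma)=\mu(g(h),\gamma)\prod_{k}e_k\big(h_k\,|\,g_k(h_k)\big).$$
The set of these laws is $\mathcal Q_M(\mu)$.

**Assumption 2 (Fixed fusion rule).** A function $\psi:\mathcal Z\to[0,1]$ is given, and $Q(\gamma=+1|h)=\psi(g(h))$ for some encoders. The law of $h$ is arbitrary. The set of these laws is $\mathcal Q_M(\psi)$.

A protocol may depend on $\mu$ or $\psi$. In either model the Bayes classifier belongs to a known class of size at most $C^M$. Centralized empirical risk minimization therefore has excess error $O(\sqrt{M/N})$, and any excess that persists when $N\gg M$ is caused by limited communication.

## III. Performance Guarantees

We first match jointly trained score fusion. We then determine the optimal error under each of the two assumptions.

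### A. Distribution-Free Guarantee

**Theorem 1 (Matching jointly trained score fusion).** Let $\varepsilon\in(0,1)$, $q=\lceil2\sqrt K/\varepsilon\rceil$, and $N\ge4q^7M$. There is a protocol with $T=0$ and
$$B\le(4q^3+1)^{q^2}\,\lceil\log_2(4q^5M+1)\rceil$$
that makes public a number $p\in[0,1]$ such that, for every $Q$ and every $k$, the testing example satisfies
$$\mathbb E\,\big|\mathbb E[y-p\mid h_k,p]\big|\le\varepsilon.\tag{1}$$
Moreover, let $\Phi$ be convex and $L_\Phi$-Lipschitz, let $\beta>0$, and let $\phi(p)$ minimize $p\Phi(u)+(1-p)\Phi(-u)$ over $|u|\le\beta$. Then
$$\mathbb E\,\Phi(\gamma\phi(p))\le\inf_{\sum_k\|f_k\|_\infty\le\beta}\mathbb E\,\Phi\Big(\gamma\sum_kf_k(h_k)\Big)+4L_\Phi\beta\varepsilon,\tag{2}$$
where the $f_k$ range over all real functions on $[M]$.

*Proof.* See Appendix A. ∎

The benchmark in (2) includes every weighted average of local scores bounded by $\beta$, with scores and weights optimized jointly under the true law. The views may be arbitrarily dependent. In the protocol, an agent points to training examples that look to it like the current one, and the network evaluates those examples recursively.

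### B. Optimal Error for a Fixed Latent Task

A *coloring* $c=(c_1,\dots,c_K)$ partitions each $\mathcal Z_k$ into classes. Let $c_k(s)$ be the class of $s$. The *tag* of an example is $\theta=(\gamma,c(z))$. Let $R(c)$ be the Bayes error under $\mu$ for predicting $\gamma$ from $c(z)$. We define three colorings.

- In $c^0$, states $s,s'\in\mathcal Z_k$ share a class when $\gamma$ has the same law given $z_k=s$ and given $z_k=s'$.
- To obtain $c^1$, start with one class per agent and repeat the following step until nothing changes. Put $s,s'\in\mathcal Z_k$ together when the current tag $\theta$ has the same law given $z_k=s$ and given $z_k=s'$.
- To obtain $c^2$, do the same, but require equality of the laws of $(\theta,z_\ell)$ for every $\ell\ne k$.

Each step refines the current coloring, so the iterations stop. Put $R_i=R(c^i)$, and let $R_*$ be the Bayes error given $z$. The steps are monotone under refinement, so $R_0\ge R_1\ge R_2\ge R_*$.

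**Theorem 2 (Four plateaus).** Fix $\mu$ and let $N\gg M$. Let $P_e^\star$ be the infimum over protocols of $\sup_{Q\in\mathcal Q_M(\mu)}P_e$. As $M\to\infty$, the following statements hold.

| Case | $R$ | $\limsup P_e^\star\le R$ if | $\liminf P_e^\star\ge R$ if |
|---|---|---|---|
| (a) | $R_0$ | $B\gg1$ | $4^B(T+B)\ll M$ |
| (b) | $R_1$ | $B\gg\log M$ | $T+B\ll\sqrt M$ |
| (c) | $R_2$ | $B\gg\sqrt M\log M$ and $N\ge M^{1+\alpha}$ for a fixed $\alpha>0$ | $(T+B)N^2\ll M^3$ |
| (d) | $R_*$ | $B\gg M\log M$ | always |

If $K=2$, then $R_2=R_*$.

*Proof.* See Appendices B–D. ∎

Three consequences help to read the table.

*1) Exchanging local posteriors:* With $T=0$ and $B\le(\frac12-\delta)\log_2M$ for a fixed $\delta>0$, no protocol asymptotically improves on the best fusion of the local posteriors. Case (a) also shows that beating $R_0$ with boundedly many bits per prediction requires order $M$ training bits.

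*2) Exchanging indices:* Once $B\gg\log M$, the error falls to $R_1$. It stays there for all $B\ll\sqrt M$, whatever the amount of training data.

*3) Larger budgets:* For two agents, $B\gg\sqrt M\log M$ gives the Bayes error when $N\ge M^{1+\alpha}$. For general $K$, the limit is $R_2$ when $T=0$, $B=M^{1-\delta}$, and $N=M^{1+\alpha}$ with $0<2\alpha<\delta<1/2$.

If each agent's states have distinct local posteriors, all four values coincide. The convergence is not uniform in $\mu$, however. The next result is uniform over input laws.

### C. Worst-Case Price for a Fixed Fusion Rule

For a law $\nu$ on $\mathcal Z$, put $\bar\psi_\nu=\mathbb E_\nu\psi$. Call $\nu$ *balanced* if $\mathbb E_\nu[\psi\mid z_k]=\bar\psi_\nu$ almost surely for every $k$. Under a balanced law, no single agent has information about the label. Define
$$\Delta(\psi)=\max_{\nu\text{ balanced}}\Big\{\min(\bar\psi_\nu,1-\bar\psi_\nu)-\mathbb E_\nu\min(\psi,1-\psi)\Big\}.\tag{3}$$
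A *weighted vote* is a rule $\psi(z)=\mathsf 1[\sum_kw_k(z_k)>0]$ with real functions $w_k$.

**Theorem 3 (Exact price of independent training).** Fix $\psi$. If $N\gg M$, $B\gg\log M$, and $T+B\ll\sqrt M$, then
$$\lim_{M\to\infty}\ \inf_{\text{protocols}}\ \sup_{Q\in\mathcal Q_M(\psi)}\big(P_e-P_e^{\rm Bayes}(Q)\big)=\Delta(\psi).$$
Moreover:

1. $\Delta(\psi)=0$ if $\psi(z)=\sigma(\sum_kw_k(z_k))$ for a nondecreasing function $\sigma$.
2. If $\psi$ is $\{0,1\}$-valued, then $\Delta(\psi)=0$ when $\psi$ is a weighted vote, and $\Delta(\psi)=1/2$ otherwise.

*Proof.* See Appendix E. ∎

The upper bound is attained by thresholding the output of Theorem 1 at $1/2$. One protocol, which does not know $\psi$, is thus asymptotically minimax for every fusion rule in this range of budgets.

## IV. Examples

Each step in Theorem 2 occurs for some task. In the *comparison* task, $z_1\in\{0,2,\dots,2J\}$ and $z_2\in\{1,3,\dots,2J-1\}$. The pair is uniform subject to $|z_1-z_2|=1$, and $\gamma=z_1-z_2$. Only the two end states have informative posteriors, but the rule is a weighted vote. In the *parity* tasks, the $z_k$ are independent uniform signs and $\gamma=\prod_kz_k$.

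| Task | $R_0$ | $R_1$ | $R_2$ | $R_*$ |
|---|---|---|---|---|
| Comparison | $\frac12-\frac1{2J}$ | $0$ | $0$ | $0$ |
| Parity, $K=2$ | $\frac12$ | $\frac12$ | $0$ | $0$ |
| Parity, $K=3$ | $\frac12$ | $\frac12$ | $\frac12$ | $0$ |

Noisy rules can have intermediate prices. Take $\psi(1,1)=1$, $\psi(0,1)=\psi(1,0)=0$, and $\psi(0,0)=a\in(0,1/2]$. Balance with mean $v$ says that the matrix $\nu(z)(\psi(z)-v)$ has zero row and column sums. Nonzero solutions have $0<v<a$, and the objective in (3) is then $\big(\frac2v+\frac{1-a}{a-v}\big)^{-1}$. Maximizing over $v$ gives
$$\Delta(\psi)=\frac{a}{(\sqrt2+\sqrt{1-a})^2}.$$

## V. Concluding Remarks

With aligned training sets, the gap between independently and jointly trained score fusion can be closed at test time with logarithmically many bits. Among deterministic fusion rules, weighted votes are the only ones for which so few bits give vanishing worst-case error.

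These results describe information limits rather than a practical scheme. The constant in Theorem 1 is very large, and its cost is paid for each prediction. We leave open the optimal dependence on $K$ and $\varepsilon$, and whether the lower bound in Theorem 2(c) holds for all $N$ when $K\ge3$ and $T+B\ll M$.

## Appendix A. Proof of Theorem 1

*The predictor.* Put $r=4q^3$. Form $q^2$ disjoint blocks of $N'=rq^2M$ training examples. Draw independent uniform agents $k_1,\dots,k_{q^2}$ from the shared randomness, and set $p_0\equiv0$.

To define $p_t(h)$, take the first $r$ examples of block $t$ whose view at agent $k_t$ equals $h_{k_t}$, or all of them if there are fewer. Keep those at which $p_{t-1}$ takes the value $p_{t-1}(h)$. Let $p_t(h)$ be the mean of their $y$-values, rounded to the nearest multiple of $1/q$, or $0$ if none is kept. The output is $p=p_\tau(h)$ at the testing example, where $\tau$ is public and uniform on $\{0,\dots,q^2-1\}$.

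*Communication.* To evaluate $p_t$ at an example, agent $k_t$ announces the $r$ indices, padding with a dummy symbol if necessary. The network then evaluates $p_{t-1}$ at those examples and at the current one. Since the training labels are public, so is the result. By induction, this costs at most $((r+1)^t-1)\lceil\log_2(N'+1)\rceil$ bits.

*Accuracy.* Condition on the first $t-1$ stages and on $k_t=k$. Put
$$\eta=\mathbb E[y\mid h_k,p_{t-1}(h)],\qquad V_k(p_{t-1})=\mathbb E(\eta-p_{t-1})^2.$$
Given block $t$, both $p_t$ and $p_{t-1}$ are functions of $(h_k,p_{t-1}(h))$. Hence
$$\mathbb E(y-p_t)^2=\mathbb E(y-p_{t-1})^2-V_k(p_{t-1})+\mathbb E(p_t-\eta)^2.\tag{A.1}$$

Extend block $t$ to an infinite i.i.d. sequence. The $r$th occurrence of a value $a$ has mean position $r/Q(h_k=a)$. By Markov's inequality and averaging over $a$, the actual block has fewer than $r$ matches with probability at most $rM/N'$.

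In the infinite sequence, given $h_k=a$ and $p_{t-1}(h)=v$, the number $Z$ of kept examples is binomial with parameters $r$ and $u=Q(p_{t-1}=v\mid h_k=a)$. The unrounded mean has expected squared error at most $\mathbb E[1/(Z+1)]\le1/(ru)$. Averaging over the $q+1$ values of $v$ gives at most $(q+1)/r$. Including rounding,
$$\mathbb E(p_t-\eta)^2\le\frac{rM}{N'}+\frac{2(q+1)}r+\frac1{2q^2}\le\frac{5}{2q^2}.$$
Average (A.1) over $k_t$ and sum over $t$. For every $k$ this gives $\mathbb EV_k(p_\tau)\le7K/(2q^2)\le\varepsilon^2$. Jensen's inequality yields (1).

*Convex losses.* Write $\phi=\phi(p)$ and $F=\sum_kf_k(h_k)$. By optimality of $\phi$, there are subgradients $a$ of $\Phi(\cdot)$ and $b$ of $\Phi(-\,\cdot)$ at $\phi$, depending only on $p$, such that $(pa+(1-p)b)(u-\phi)\ge0$ for all $|u|\le\beta$. Convexity gives
$$\Phi(\gamma F)-\Phi(\gamma\phi)\ge(ya+(1-y)b)(F-\phi)\ge(y-p)(a-b)(F-\phi).$$
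Use $|a-b|\le2L_\Phi$ and apply (1) to each summand of $F-\phi$. The right side has mean at least $-4L_\Phi\beta\varepsilon$, which proves (2). ∎

## Appendix B. Upper Bounds in Theorem 2

All estimates here are uniform over $\mathcal Q_M(\mu)$. Let $\lambda_k$ be the law of $h_k$. By Assumption 1, given $h_k=a$ the pair $(z,\gamma)$ has law $\mu(\cdot\mid z_k=g_k(a))$, and
$$Q(h_\ell=v\mid h_k=a)\le C\lambda_\ell(v),\qquad\ell\ne k.\tag{B.1}$$

### 1. Cases (a) and (d)

Call a value $a$ *heavy* if $\lambda_k(a)\ge(MN)^{-1/2}$, and *light* otherwise. Light values have total mass $o(1)$. A heavy value has an expected number of occurrences tending to infinity in any block of $\Omega(N)$ examples.

For (a), each agent estimates its posterior at $h_{k,0}$ and announces the class of $c^0$ with the nearest posterior. All announcements are correct with probability $1-o(1)$. The agents then apply the Bayes rule given the classes.

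For (d), the agents broadcast the testing views and $r\gg M$ training examples, and apply empirical risk minimization.

### 2. Case (b)

A *comparator* for a coloring $c$ is a procedure by which agent $k$, holding heavy values $a,a'$, announces whether $g_k(a)$ and $g_k(a')$ share a class. For every $\delta>0$ we construct comparators with error $\delta+o(1)$. Each uses $O(\log M)$ bits and boundedly many previously unused blocks of $\Omega(N)$ examples. We may assume $N\le M^2$, so an index costs $O(\log M)$ bits.

Comparators suffice to approach $R(c)$. Compare the testing example with $r$ fresh examples at every agent, and output the majority label among those that match at all agents. With exact comparisons, the error tends to $R(c)$ as $r\to\infty$, at a rate depending only on $\mu$. Choose $r$ large and then $\delta$ small.

We construct comparators by induction over the refinement steps. The one-class coloring needs no communication. Given comparators for $c$, put
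$$\Lambda(s,s')=\sum_\theta\mu(\theta\mid z_k=s)\,\mu(\theta\mid z_k=s').$$
The squared distance
$$\Lambda(s,s)+\Lambda(s',s')-2\Lambda(s,s')\tag{B.2}$$
vanishes if $s,s'$ stay together in the next step. Otherwise it exceeds a positive constant. It therefore suffices to estimate $\Lambda(g_k(a),g_k(a'))$ to constant accuracy.

Agent $k$ announces the first example with view $a$ in one fresh block and the first with view $a'$ in another. With probability $1-o(1)$ both exist and, by (B.1), all their views are heavy. The network compares their tags, which agree with probability $\Lambda$. A bounded number of repetitions gives the estimate, provided the previous comparators are run with small enough error. There are boundedly many refinement steps, so (b) follows.

### 3. Case (c)

We repeat the induction with comparators of cost $O(\sqrt M\log M)$. Assume without loss of generality that $\alpha\le1$ and $N=\lceil M^{1+\alpha}\rceil$.

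Each agent computes empirical frequencies $\hat\lambda_k$ from one block. Now call $v$ heavy if $\hat\lambda_k(v)\ge M^{-1-\alpha/2}$. By Chernoff's bound, with probability $1-o(1)$ the light values have total mass $o(1)$ and $\hat\lambda_k/\lambda_k=1+o(1)$ uniformly on heavy values. Condition on this event.

*An equivalent distance.* Fix $\ell\ne k$ and an even integer $t\ge2/\alpha$. Starting from $s\in\mathcal Z_k$, draw an example given $z_k=s$ and move to its state $z_\ell$. Then draw an example given that state and move to its $z_k$. Continue for $t$ steps in total. Let $P_s$ be the joint law of the sequence of tags $\boldsymbol\theta$ and the final state $u\in\mathcal Z_k$.

We claim that $P_s=P_{s'}$ exactly when $(\theta,z_\ell)$ has the same law given $s$ and given $s'$. Sufficiency is the Markov property. For necessity, fix a tag $\theta$ and define
$$H(u,w)=\frac{\mu(z_k=u,z_\ell=w,\theta)}{\sqrt{\mu_k(u)\mu_\ell(w)}},\qquad \xi=\frac{\mathsf 1_s}{\sqrt{\mu_k(s)}}-\frac{\mathsf 1_{s'}}{\sqrt{\mu_k(s')}}.$$
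Equality of $P_s$ and $P_{s'}$ on the constant sequence $(\theta,\dots,\theta)$ says that $\xi^\top(HH^\top)^{t/2}=0$. This implies $\xi^\top H=0$, which proves the claim.

We may therefore use (B.2), for each $\ell\neq k$, with
$$\Lambda(s,s')=\sum_{\boldsymbol\theta,u}\frac{P_s(\boldsymbol\theta,u)P_{s'}(\boldsymbol\theta,u)}{\mu_k(u)}.$$

*The estimator.* Grow trees of depth $t$ and branching number $D=\lceil M^{1/(2t)}\rceil$ from $a$ and from $a'$. Agents $k$ and $\ell$ hold the values on alternate levels. The holder of a node announces the next $D$ unused examples in which its view has that value. The other agent's views in these examples are the children. Each level of each tree uses a fresh block. An example with a light view at any agent is flagged and discarded, together with its subtree. A full tree has $n=D^t=\Theta(\sqrt M)$ leaves.

The blocks are long enough with probability $1-o(1)$. Indeed, by (B.1) and Chernoff's bound, every heavy value $v$ appears at most $C(\sqrt M\lambda(v)+\log M)$ times on a level, where $\lambda$ is its holder's marginal. Multiplying by $D$ gives $o(N\lambda(v))$, while the next block contains $\Omega(N\lambda(v))$ occurrences. We may thus analyze infinite blocks. The children are then conditionally independent draws given their parents' values.

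For surviving leaves $i,j$ of the two trees, with values $v_i,v'_j$, put
$$\omega_{ij}=\frac{\mathsf 1[v_i=v'_j]}{n^2\hat\lambda_k(v_i)},\qquad W=\sum_{i,j}\omega_{ij}.$$
If $W>0$, agent $k$ announces a pair drawn with probability $\omega_{ij}/W$, and the network compares the $t$ tags along the two paths. Let $Y=W$ if they all agree, and $Y=0$ in every other case.

Suppose the comparisons are exact. Without discarding, and with $\lambda_k$ in place of $\hat\lambda_k$, we have $\mathbb EY=\Lambda$, because
$$\sum_v\frac{e_k(v|u)^2}{\lambda_k(v)}=\frac1{\mu_k(u)}.$$
A given path is discarded with probability $o(1)$. Given that path, (B.1) bounds the mean of $\mathsf 1[v_i=v_j']/\lambda_k(v_i)$ by $C$. Hence $\mathbb EY=\Lambda+o(1)$ for the actual weights.

Given level $t-1$ of the full trees, the leaf values are independent with laws at most $C\lambda_k$. In the expansion of $\mathbb EW^2$, the $n^2$ diagonal terms are each at most $CM/n^4$, and the others are each at most $C/n^4$. Thus $\mathbb EY^2\le C$. By Chebyshev's inequality, boundedly many repetitions estimate $\Lambda$. They call the previous comparators boundedly many times, always on heavy values. This completes the induction. ∎

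## Appendix C. Indistinguishability under Hidden Encoders

### 1. Random masks

Let $\nu$ have full support on a finite set $S$, let $m$ be large, and put $n_s=\lceil m\nu(s)\rceil-1$. Define a law $\lambda$ on at most $m+|S|$ *cells*. There are $\sum_sn_s$ *ordinary* cells of mass $1/m$. For each $s$ there is one *special* cell of mass $\nu(s)-n_s/m\in(0,1/m]$.

A *mask* $G$ assigns each special cell its own state. It assigns states to the ordinary cells uniformly at random, subject to using each $s$ exactly $n_s$ times. For every realization of $G$, if $x\sim\lambda$ then $G(x)\sim\nu$.

Put $U_Gf(s)=\mathbb E_\lambda[f\mid G=s]$. On functions of several cells, let $U_G$ act in each coordinate with the same $G$, and put $U=\mathbb E\,U_G$. For independent copies $G,G'$, let $\rho\in[0,1]$ be the norm of the one-coordinate operator $U_GU_{G'}^*$ on mean-zero functions.

**Lemma 1 (Masks).** The following holds for large $m$, even if the law of $G$ is conditioned on its values at up to $\sqrt m$ cells. For every set $Y$ of cells, every $s$, and every integer $d\ge1$,
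$$\mathbb E\,|\lambda(Y\mid G=s)-\lambda(Y)|^d\le(Cd/m)^{d/2},\qquad\mathbb E\rho^d\le(Cd/m)^{d/2}.\tag{C.1}$$
Moreover, $(Uf)^{=d}=U(f^{=d})$ and
$$\|Uf^{=d}\|_2^2\le\mathbb E\rho^d\cdot\|f^{=d}\|_2^2.\tag{C.2}$$

*Proof.* The special and conditioned cells have mass $O(m^{-1/2})$. Among the other cells, the proportion with state $s$ is $\nu(s)+O(m^{-1/2})$. The number of these cells in $Y$ with state $s$ is hypergeometric. It deviates from its mean by more than $mu$ with probability at most $2e^{-2mu^2}$ [21]. Integration gives the first bound.

The second follows from the first and $\rho\le C\max_{s,s'}|\lambda(G'=s'\mid G=s)-\nu(s')|$.

Each $U_G$ preserves constants and means, so $U$ respects Efron–Stein components. On a component with $d$ coordinates, $UU^*=\mathbb E(U_GU_{G'}^*)^{\otimes d}$. Its norm is at most $\mathbb E\rho^d$. ∎

Now fix $\nu_1,\dots,\nu_K$, with cell laws $\lambda_k$ and independent masks $G_k$. For $n\in[N]$, let $\kappa_n$ be any coupling of $\nu_1,\dots,\nu_K$. Its density $w_n$ with respect to $\bigotimes_k\nu_k$ is at most $C$. Agent $k$ holds cells $x_k=(x_{k,n})_n$. We compare two laws.

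- Under the *null law*, the cells $x_{k,n}\sim\lambda_k$ are independent.
- Under the *planted law*, draw independent $z_n\sim\kappa_n$, and then draw $x_{k,n}\sim\lambda_k(\cdot\mid G_k=z_{k,n})$ independently.

The planted law has density $L=\mathbb E_G\prod_nw_n(G(x_n))$ with respect to the null law. For functions $f_k$ of the agents' inputs,
$$\mathbb E_{\rm null}\Big[L\prod_kf_k\Big]=\mathbb E_{z\sim\otimes_n\kappa_n}\prod_k(U_kf_k)(z_k).\tag{C.3}$$
Here $z_k=(z_{k,n})_n$ has law $\nu_k^{\otimes N}$.

**Proposition 1 (Indistinguishability).** Consider a deterministic protocol with $b\ge1$ bits. As $m\to\infty$, the total variation distance between its null and planted transcripts tends to zero, uniformly in the protocol and the couplings, in either of these cases:

1. $b\ll\sqrt m$, with $N$ arbitrary.
2. Each $\kappa_n$ has pairwise independent coordinates, $N\ge m$, and $bN^2\ll m^3$.

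### 2. Proof of Proposition 1, part 1

Call a nonempty subset $X$ of a finite product space $(\Omega^n,\lambda^{\otimes n})$ *spread* if
$$\mathbb P(x_I=a\mid X)\le e^{2|I|}\lambda^{\otimes I}(a)\quad\text{for all }I\subseteq[n],\ a\in\Omega^I.$$
We use the following case of [16, Thm. 1.5]. There is an absolute constant $C_0$ such that, if $X$ is spread, $D=-\log\mathbb P(X)$, and $f=\mathsf 1_X/\mathbb P(X)$, then
$$\|f^{=d}\|_2^2\le(C_0D/d)^d\quad\text{for }1\le d\le D/4.\tag{C.4}$$

*Refining the protocol.* We make the agents reveal more, which can only increase the distance. The inputs consistent with the announcements always form a rectangle $\prod_kX_k$. Agent $k$ has a set $F_k$ of *fixed* indices, on which its cells are known. Let $X_k'$ be the projection of $X_k$ on the other indices, and let $D_k$ be minus the logarithm of its null measure. Put $F=\bigcup_kF_k$. Initially nothing is fixed. An agent has three moves.

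- *Speak:* announce the next bit of the protocol.
- *Catch up:* announce $x_{k,n}$ for all $n\in F\setminus F_k$, and add these indices to $F_k$.
- *Repair:* while $X_k'$ is not spread, take the first violating pair $(I,a)$ and announce whether $x_{k,I}=a$. If so, add $I$ to $F_k$.

For each protocol bit, the speaker speaks and repairs. Then, while some agent has $F_k\ne F$, the first such agent catches up and repairs. This terminates, because each announcement in a catch-up or repair either fixes an index or shrinks a finite set.

The schedule has two properties. An agent that begins to catch up has a spread set. An agent that repairs has $F_k=F$, so the indices it fixes are new to $F$. We call that agent their *owner*.

*Few indices are fixed.* Work under the null law and put $\Psi=|F|+\sum_kD_k$. Speaking increases $\Psi$ by at most $\log2$ in expectation. Catching up changes it in expectation by minus a relative entropy.

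Consider a repair question that is answered yes with probability $u>e^{2|I|}\lambda_k^{\otimes I}(a)$. A yes changes $\Psi$ by
$$|I|-\log\frac{u}{\lambda_k^{\otimes I}(a)}\le-1,$$
and a no changes it by $-\log(1-u)$. The mean change is at most $-u-(1-u)\log(1-u)\le0$. Hence $\mathbb E\Psi\le b$ at the end. Choose an integer $r$ with $b\ll r\ll\sqrt m$. Then $\Psi\le r$ with null probability $1-o(1)$.

*Fixed indices use new cells.* Order $F$ by time of entry, breaking ties by index. Call $n\in F$ *clean* if, for every agent $\ell$ other than its owner, $x_{\ell,n}$ is ordinary and differs from $x_{\ell,n'}$ for all earlier $n'\in F$.

Agent $\ell$ reveals $x_{\ell,n}$ in exactly one catch-up, starting from a spread set. Each earlier index is then either already fixed for $\ell$ or revealed in the same move. Each coincidence therefore has conditional probability at most $e^4/m$, and a special cell has probability at most $C/m$. The first $r$ indices are thus all clean except with probability $Cr^2/m=o(1)$.

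Call a final rectangle *good* if $\Psi\le r$ and all its fixed indices are clean. Good rectangles have null probability $1-o(1)$. It remains to show that their planted-to-null probability ratios are uniformly at least $1-o(1)$.

*Factoring the ratio.* On a good rectangle, $F_k=F$ for all $k$. Let $W=\prod_{n\in F}w_n(G(x_n))\ge0$, and let $f_k$ be the normalized indicator of $X_k'$. Condition the masks on their values at the cells $x_{k,n}$, $n\in F$. These values determine $W$, and the masks remain independent. Let $A_k=U_kf_k\geq0$, with $U_k$ formed from the conditioned law. By (C.3) applied to the indices outside $F$, the ratio equals
$$\mathbb E\Big[W\cdot\mathbb E_z\prod_kA_k(z_k)\Big].\tag{C.5}$$

*The indices outside $F$.* Since $\prod_kA_k\ge1-\sum_k(1-A_k)_+$, the inner expectation is at least $1-\sum_k\|A_k-1\|_2$.

For $1\le d\le r$ we have $\|f_k^{=d}\|_2^2\le(Cr/d)^d$. This follows from (C.4) if $d\le D_k/4$, and from $\|f_k\|_2^2=e^{D_k}\le e^{4d}$ otherwise. The degrees above $r$ have total squared norm at most $e^r$. Lemma 1 now gives
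$$\|A_k-1\|_2^2\le\sum_{d=1}^r\Big(\frac{Cr}d\Big)^d\Big(\frac{Cd}m\Big)^{d/2}+e^r\Big(\frac{Cr}m\Big)^{r/2}=o(1),$$
uniformly in the conditioning and in $N$.

*The indices in $F$.* The factor $W$ involves at most $r$ cells per agent. Any assignment of states to the ordinary ones has probability at least $(1-Cr/m)^{Kr}=1-o(1)$ times its probability under independent draws from the $\nu_k$.

Under independent draws, $\mathbb EW=1$. To see this, take the last index $n\in F$. It is clean, so the cells of its non-owners appear in no other factor. Averaging $w_n$ over their states gives $1$, because $\kappa_n$ has the prescribed marginal at the owner. Remove $n$ and repeat.

Hence (C.5) is at least $1-o(1)$, which proves part 1. ∎

### 3. Proof of Proposition 1, part 2

The assumptions imply $b\ll m$. Let $L'$ be the orthogonal projection of $L$ onto the functions of degree at most $b$ in each agent's cells. We show that $L'$ is close to $1$, and that $L$ and $L'$ give nearly the same mass to each rectangle.

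*Low degrees.* Treat each example as one coordinate. The component of $L$ on a set $I$ of examples is $L_I=\mathbb E_G\prod_{n\in I}(w_n(G(x_n))-1)$, and
$$\|L_I\|_2^2=\mathbb E_{G,G'}\prod_{n\in I}\Big\langle w_n-1,\Big(\bigotimes_kU_{G_k}U_{G_k'}^*\Big)(w_n-1)\Big\rangle.$$
By pairwise independence, every component of $w_n-1$ involves at least three agents. Each factor is thus at most $C\max_k\rho_k^3$ in absolute value. The space onto which we project is spanned by functions of at most $Kb$ examples. So (C.1) gives
$$\|L'-1\|_2^2\le\sum_{j=1}^{Kb}\Big(\frac{eN}j\Big)^j\Big(\frac{Cj}m\Big)^{3j/2}\le\sum_{j\ge1}\Big(\frac{CN\sqrt b}{m^{3/2}}\Big)^j=o(1).$$

*High degrees.* For a rectangle $X=\prod_kX_k$, put $A_k=U_k\mathsf 1_{X_k}$, which takes values in $[0,1]$. By (C.3),
$$\langle L-L',\mathsf 1_X\rangle=\mathbb E_z\Big[\prod_kA_k-\prod_kA_k^{\le b}\Big].$$
Lemma 1 gives $\|A_k-A_k^{\le b}\|_2\le(Cb/m)^{b/4}$. On powers of a fixed finite probability space, a function of degree at most $b$ has $L^{2K}$ norm at most $C^b$ times its $L^2$ norm [20, Thm. 10.21]. Hence $\|A_k^{\le b}\|_{2K}\le C^b$. Replacing one factor at a time and applying Hölder's inequality yields $|\langle L-L',\mathsf 1_X\rangle|\le(Cb/m)^{b/4}$.

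The protocol partitions the inputs into at most $2^b$ rectangles. The distance is therefore at most $\|L'-1\|_2+2^b(Cb/m)^{b/4}=o(1)$. ∎

## Appendix D. Lower Bounds in Theorem 2

Case (d) holds because every $Q\in\mathcal Q_M(\mu)$ has Bayes error $R_*$. For the other cases we bound the average error over a random member of $\mathcal Q_M(\mu)$. Fix the shared randomness throughout.

*The random law.* Given a coloring $c$, let $\nu_k$ be the product of the laws $\mu_k(\cdot\mid A)$ over the classes $A$ of $c_k$. Draw $(z,\gamma)\sim\mu$. Extend $z_k$ to a vector $\tilde z_k$ with one entry per class: the entry for $c_k(z_k)$ is $z_k$, and the others are independent draws from $\mu_k(\cdot\mid A)$. With masks $G_k$ for the laws $\nu_k$, set
$$h_k=(c_k(z_k),x_k),\qquad x_k\sim\lambda_k(\cdot\mid G_k=\tilde z_k).$$
Choose $m=\Theta(M)$ so that each view has at most $M$ values. For every realization of the masks, this law belongs to $\mathcal Q_M(\mu)$. Its encoder maps $(A,x)$ to the entry of $G_k(x)$ indexed by $A$.

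*Cases (b) and (c).* Let $c=c^1$. Since refinement leaves it unchanged, $z_k$ is independent of $\theta$ given $c_k(z_k)$. Hence, given $\theta$, the vectors $\tilde z_k$ form a coupling of the $\nu_k$.

For $c=c^2$, the state $z_k$ is independent of $(\theta,z_\ell)$ given $c_k(z_k)$, so this coupling is also pairwise independent. When $K=2$, it follows that $z$ is independent of $\gamma$ given $c(z)$. This proves $R_2=R_*$.

Condition on the tags of all $N+1$ examples. The protocol becomes a deterministic $(T+B)$-bit protocol on the cells, and the cells have a planted law. By Proposition 1, replacing that law by the null law changes the error by $o(1)$. After the replacement, the prediction is independent of $\gamma_0$ given $c(z_0)$. Its error is therefore at least $R(c)$.

*Case (a).* Let $c=c^0$. Given $(\gamma,c_k(z_k))$, the vector $\tilde z_k$ has law $\nu_k$, so $x_k$ has law $\lambda_k$ for every mask. Thus $\mathcal D_k$ is independent of $G_k$.

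Replace only the testing cells by independent draws from the $\lambda_k$. The error is then at least $R_0$, as above. We bound the effect of this replacement.

Given a full transcript and agent $k$'s testing class, let $Y$ be the set of testing cells for which that agent would send the prescribed test-time bits. These sets form a family $\mathcal Y_k$ of size at most $C2^{T+B}$. The family is determined by $\mathcal D_k$, and is therefore independent of $G_k$. Put
$$\zeta_k=\max_{Y\in\mathcal Y_k}\max_s|\lambda_k(Y\mid G_k=s)-\lambda_k(Y)|.$$
Bounding the maximum of $d$th powers by their sum, and using (C.1) with $d=T+B$, gives $\mathbb E\zeta_k\le C\sqrt{(T+B)/m}$.

Condition on the masks, the training data, and the tag and extended states of the testing example. Each of the at most $2^B$ test-time transcripts has probability $\prod_k\lambda_k(Y_k\mid G_k=\tilde z_k)$ before the replacement and $\prod_k\lambda_k(Y_k)$ after it, for some $Y_k\in\mathcal Y_k$. These differ by at most $\sum_k\zeta_k$. The error thus changes by at most $C2^B\sqrt{(T+B)/M}=o(1)$. ∎

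## Appendix E. Proof of Theorem 3

*Lower bound.* Balanced laws form a nonempty compact set, so some $\nu$ attains (3). Let $\mu$ be the law with $z\sim\nu$ and $\mu(\gamma=+1\mid z)=\psi(z)$, and delete states of zero marginal mass. Balance means that refinement leaves the one-class coloring unchanged. Hence $R_1-R_*=\Delta(\psi)$. Since $\mathcal Q_M(\mu)\subseteq\mathcal Q_M(\psi)$, Theorem 2(b) gives the lower bound.

*Upper bound.* Let $d(\nu)$ be the objective in (3), now for an arbitrary law $\nu$ on $\mathcal Z$. For $v\in[0,1]$, put
$$\iota(\nu,v)=\sum_k\sum_{s\in\mathcal Z_k}\Big|\sum_{z:z_k=s}\nu(z)(\psi(z)-v)\Big|.$$
Both functions are continuous, and $\iota=0$ implies $d\le\Delta(\psi)$. By compactness, for each $\delta>0$ there is $A_\delta$ such that $d\le\Delta(\psi)+\delta+A_\delta\iota$ everywhere.

Run the protocol of Theorem 1 and predict $+1$ when $p\ge1/2$. Let $\nu_p$ be the conditional law of $z$ given $p$. Since $\mathbb E[y\mid z,p]=\psi(z)$, inequality (1) gives $\mathbb E\,\iota(\nu_p,p)\le K\varepsilon$. Given $p$, the excess error is at most
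$$d(\nu_p)+2|\bar\psi_{\nu_p}-p|\le d(\nu_p)+2\iota(\nu_p,p).$$
The total excess is thus at most $\Delta(\psi)+\delta+(A_\delta+2)K\varepsilon$, uniformly in $Q$. Choose $\delta$ and then $\varepsilon$ small. Since $N\gg M$ and $B\gg\log M$, the protocol is admissible for all large $M$.

*Monotone additive rules.* Let $\psi=\sigma(V)$ with $V=\sum_kw_k(z_k)$, and let $\nu$ be balanced. Then $\psi$ is uncorrelated with each $w_k(z_k)$, and hence with $V$. For an independent copy $V'$,
$$\mathbb E\big[(\sigma(V)-\sigma(V'))(V-V')\big]=0.$$
The integrand is nonnegative, so $\psi$ is constant on the support of $\nu$. Thus $d(\nu)=0$. This proves the first assertion, which includes weighted votes.

*Other deterministic rules.* Encode $z$ by the vector $(\mathsf 1[z_k=s])_{k,s}$. If the convex hulls of the encodings of $\psi^{-1}(0)$ and $\psi^{-1}(1)$ are disjoint, a strictly separating hyperplane shows that $\psi$ is a weighted vote. Otherwise there are laws on these two sets with the same one-coordinate marginals. Their equal mixture is balanced with mean $1/2$, so $\Delta(\psi)=1/2$. ∎
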